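# Global Identifiability of Overcomplete Kronecker-Structured Dictionaries from a Single Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that one tensor can determine all the coordinate dictionaries that generated it. Let $K\ge3$ and fix any $K$ full-spark dictionaries with $n$ rows and $O(n)$ columns each. Apply their Kronecker product to a coefficient tensor with $s$ generic nonzero entries in random positions, where $Cn^2\log n\le s\le(1-\varepsilon)n^K$. With probability $1-e^{-\Omega(n)}$, this is the unique sparsest representation of the resulting tensor among all Kronecker-structured dictionaries of the same size. Under noise, the recovery error is linear in the noise level. No incoherence, genericity of the dictionaries or initial estimate is required, and the sparsity limit $n^K$ is optimal. For tensors of any fixed order, bounded redundancy and linear sparsity, the general form of the result gives the sample complexity of stable identification up to one logarithmic factor.

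## I. Introduction

A tensor is sparse in a Kronecker-structured (KS) dictionary when it has a Tucker decomposition with a sparse core. The factor matrices, called *coordinate dictionaries*, are usually overcomplete. The appeal of this model is its small number of parameters. An $n\times n\times n$ tensor has $n^3$ entries, while three coordinate dictionaries of size $n\times2n$ have only $6n^2$. Even if the core has $0.99n^3$ nonzero entries, a single large tensor supplies more equations than unknowns.

Shakeri, Sarwate and Bajwa [1] asked what the actual limits of KS dictionary learning (KS-DL) are. They proved that an $\ell_1$-regularized objective has a local minimum near the true coordinate dictionaries. Their result assumes incoherence and *separable* sparsity, in which each support is a product set. They left global analysis and randomly placed nonzeros as open problems.

There are reasons to distrust the parameter count. The KS dictionary above has linearly dependent sets of $n+1$ columns, so the usual spark condition fails once the sparsity exceeds $n/2$. A competing dictionary may be degenerate and may use any of exponentially many supports. Finally, one tensor offers no independent samples to average. We show that the parameter count nevertheless gives the right answer.

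### A. Our Contributions

Let the coordinate dictionaries have sizes $m_k\times p_k$ and Kruskal ranks $\kappa_k$. Suppose that we observe $N$ tensors, each with about $s$ randomly placed generic coefficients. For fixed $K$ and $\varepsilon$, bounded $p_k/\kappa_k$, and $\kappa_k$ at least logarithmically large, we prove global identifiability whenever

$$
s\le(1-\varepsilon)\prod_k\kappa_k,\qquad Ns\gtrsim\Big(\max_kp_k^2\Big)\log\Big(N\prod_kp_k\Big).
$$

Theorem 1 gives exact uniqueness, and Theorem 2 gives stability under arbitrary noise. Both hold for *every* choice of coordinate dictionaries with these Kruskal ranks.

The proof uses the separable model of [1] as a tool. A random support carries no more linear dependencies, on average, than a separable support of the same density. Our main technical result, Lemma 2, makes this comparison hold for a single random support, simultaneously over an algebraic family of dictionaries.

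### B. Relationship to Prior Work

Ghassemi et al. [2] extended local identifiability to random supports and to sums of KS dictionaries. Minimax lower bounds at a fixed noise level appear in [3]. These works, like [1], concern a neighborhood of a reference dictionary.

For vector data, global uniqueness under spark-type conditions is proved in [4]–[6], using many samples that share a support. Our notion of stability follows Garfinkle and Hillar [6]. Complete dictionaries are treated in [7], [8], and dimension counting and rigidity are used in [9]. An unstructured dictionary cannot be identified from fewer samples than it has atoms, since the samples themselves could then serve as atoms.

Uniqueness of Tucker decompositions is known for certain structured symmetric cores [10] and under nonnegativity [11]. Mu [12] studies matrix tri-factorization with sparse outer factors. For a *known* KS dictionary, Dasarathy et al. [13] recover distributed sparse matrices using random binary factors. Linear independence of random columns of a fixed Kronecker product is an erasure-decoding question for tensor codes; see [14]. We prove the version that we need and claim no novelty for that step. We know of no earlier global identifiability theorem for overcomplete KS dictionaries from a bounded number of tensors with random supports.

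Several ideas in the proof are borrowed. Lemma 1 iterates a standard sampling inequality for submodular functions [15]. Lemma 2 draws on zero-pattern counting [16], the construction of experts in online learning [17], [18], and forward–backward martingale decompositions [19].

### C. Notational Convention and Preliminaries

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. The number of nonzero entries of $\mathbf X$ is $\|\mathbf X\|_0$. The space of vectors supported on $I$ is $\mathbb R^I$. A *$\theta$-random subset* contains each element independently with probability $\theta$.

The *Kruskal rank* of a matrix is the largest $\kappa$ such that any $\kappa$ of its columns are linearly independent. The matrix has *full spark* if this equals its number of rows. The *nullity* of a finite family of vectors is its size minus its rank. Adding a vector raises the nullity by one if the vector lies in the span of the family, and leaves it unchanged otherwise.

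We use the following form of Bézout's inequality [20]. Let $\mathcal Z\subseteq\mathbb C^q$ be an irreducible variety, and let $\varphi$ be a polynomial of degree at most $d$ that does not vanish identically on $\mathcal Z$. Then the irreducible components of $\mathcal Z\cap\{\varphi=0\}$ have smaller dimension than $\mathcal Z$, and their degrees sum to at most $d\deg\mathcal Z$.

Section II states the model. Sections III and IV treat exact and stable identifiability. The lemmas and propositions are proved in the appendices.

## II. System Model

Let $m_k\le p_k$, $m=\prod_km_k$ and $p=\prod_kp_k$. Let $\mathcal D_k$ be the set of real $m_k\times p_k$ matrices with unit-norm columns. The $N$ vectorized observations are the columns of

$$
\mathbf Y=\mathbf D^0\mathbf X^0+\mathbf W,\qquad \mathbf D^0=\mathbf D_1^0\otimes\cdots\otimes\mathbf D_K^0 .
$$

*Dictionaries:* Each $\mathbf D_k^0\in\mathcal D_k$ is an arbitrary fixed matrix with Kruskal rank $\kappa_k$. We set

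$$
\bar p=\max_kp_k,\qquad \kappa_{\min}=\min_k\kappa_k,\qquad R=\max_kp_k/\kappa_k,\qquad Q=Np,
$$

and assume $Q\ge3$.

*Coefficients:* The entries of $\mathbf X^0$ are indexed by $\Omega=[p_1]\times\cdots\times[p_K]\times[N]$. The support $S$ is a $\theta$-random subset of $\Omega$, where $\theta=s/p$. Given $S$, our results hold for Lebesgue-almost every vector $\mathbf x^0\in\mathbb R^S$ of nonzero values. They therefore cover any joint density of the values.

*Noise:* The matrix $\mathbf W$ is zero in Section III and arbitrary in Section IV.

Two representations $(\mathbf D_{1:K},\mathbf X)$ are *equivalent* if they differ by signed permutations of the columns of each $\mathbf D_k$, with the compensating change in $\mathbf X$.

For $\omega\in\Omega$, define the *atom*

$$
\mathbf a_\omega=\mathbf d^0_{1,\omega_1}\otimes\cdots\otimes\mathbf d^0_{K,\omega_K}\otimes\mathbf e_{\omega_{K+1}},
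$$

where $\mathbf e_1,\dots,\mathbf e_N$ is the standard basis of $\mathbb R^N$. Atoms of other KS dictionaries are defined in the same way. The noiseless data are $\sum_{\omega\in S}x^0_\omega\mathbf a_\omega$, a point of $V=\operatorname{span}\{\mathbf a_\omega:\omega\in S\}$.

## III. Global Identifiability Results

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$ and suppose that*

$$
s\le(1-\varepsilon)\prod_k\kappa_k,\qquad Ns\ge\frac{CK^5R^2}{\varepsilon^4}\,\bar p^{\,2}\log Q,\qquad \kappa_{\min}\ge\frac{CK^2}{\varepsilon^2}\log Q. \tag{1}
$$

*Then, with probability at least $1-\exp(-\varepsilon^2\kappa_{\min}/(256K^2))$ over $S$, the following holds for almost every $\mathbf x^0$. If $\mathbf D_k\in\mathcal D_k$ and $\mathbf X\in\mathbb R^{p\times N}$ satisfy*

$$
(\mathbf D_1\otimes\cdots\otimes\mathbf D_K)\mathbf X=\mathbf D^0\mathbf X^0,\qquad\|\mathbf X\|_0\le\|\mathbf X^0\|_0, \tag{2}
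$$

*then $(\mathbf D_{1:K},\mathbf X)$ is equivalent to $(\mathbf D^0_{1:K},\mathbf X^0)$.*

**Corollary 1 (One tensor).** *Fix $K\ge3$, $R_0\ge1$ and $\varepsilon\in(0,1)$. There are constants $C',c>0$ such that the following holds for all large $n$. Let each $\mathbf D_k^0$ have full spark, $n$ rows and at most $R_0n$ columns. Let $N=1$, and let $S$ be uniformly distributed among the sets of size $s$, where*

$$
C'n^2\log n\le s\le(1-\varepsilon)n^K .
$$

*Then the conclusion of Theorem 1 holds with probability at least $1-e^{-cn}$.*

*Proof.* Condition on $|S|=s$ in Theorem 1. This event has probability at least $1/(p+1)$, because $s$ is a mode of the distribution of $|S|$. ∎

### A. Discussion

The sparsity limit is optimal for full-spark dictionaries. If $\|\mathbf X^0\|_0\ge Nm$, then (2) can be solved with any coordinate dictionaries of full row rank.

The requirement $K\ge3$ in Corollary 1 is also necessary. The singular value decomposition represents every $n\times n$ matrix with at most $n$ coefficients.

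The corollary has no analogue under separable sparsity. A support $J_1\times\cdots\times J_K$ with $J_k\ne[p_k]$ leaves some columns of $\mathbf D_k^0$ unused, so one tensor cannot determine them.

Theorem 1 also permits growing redundancy. For full-spark factors with $m_k=n$ and $p_k=n^a$, one tensor with $s=(1-\varepsilon)n^K$ suffices for large $n$ whenever $K>4a-2$.

### B. Proof Outline

Given a solution of (2), let $V'$ be the span of the atoms that it uses, and define its *defect*

$$
\rho=|S|-\dim(V\cap V').
$$

Since $\mathbf x^0$ is generic, $\rho$ is at most the number of real parameters needed to describe the competing dictionaries (Lemma 5). In the other direction, a competitor with defect $\rho$ is a low-rank modification of the true dictionaries (Proposition 2). It can then be described with $\rho/2$ parameters, which forces $\rho=0$.

*Parameters.* Set

$$
\alpha=\frac{\varepsilon}{2K},\quad \eta=\frac{\alpha}{16},\quad L=\Big\lceil\frac2\alpha\log\frac{4R}{\alpha}\Big\rceil,\quad M=\frac{9R}{\alpha},\quad \Gamma=\frac{7MRL}{\eta^2},
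$$

$$
\Lambda=\frac{40\,\bar p\log Q}{\eta},\quad \tau=e^{-\alpha^2\kappa_{\min}/32},\quad b_k=\frac{Ns}{p_k},\quad r_k=\frac{\alpha\kappa_k}{4}.
$$

Here $b_k$ is the expected number of times that a given column of $\mathbf D^0_k$ is used. For large $C$, the last condition in (1) gives $K,R,1/\alpha\le Q$. Hence $4\le L\le8\alpha^{-1}\log Q$. Substitution in (1) then gives, for large $C$,

$$
2M\Lambda\le\eta b_k,\qquad (L+2)\Big(\frac{K\bar p^{\,2}}{4\eta b_k}+2\Big)\le r_k,\qquad 4K\Gamma\bar p^{\,2}\le Ns,\qquad Q^{16}\tau\le1. \tag{3}
$$

*An auxiliary separable support.* For $k\in[K]$, put $\theta_k=(1-\alpha)\kappa_k/p_k$, so that $1/(2R)\le\theta_k\le1-\alpha$. Put

$$
\theta_{K+1}=\frac{(1+\eta)\theta}{\theta_1\cdots\theta_K}\le\frac{(1+\eta)(1-\varepsilon)}{1-\varepsilon/2}\le1 .
$$

Let $J_1,\dots,J_{K+1}$ be independent random subsets of $[p_1],\dots,[p_K],[N]$ with these densities.

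For $k\in[K]$, we generate $J_k$ in two stages. First draw $J_k^+$ with density $(1-\alpha/2)\kappa_k/p_k$. Then keep each of its elements with probability $(1-\alpha)/(1-\alpha/2)$, which is at most $1-\alpha/2$. Let $\mathcal E_k$ be the event $|J_k^+|\le\kappa_k-r_k$. Since $\mathbb E|J_k^+|=\kappa_k-2r_k$, Bernstein's inequality gives

$$
\mathbb P(\mathcal E_k^c)\le e^{-r_k^2/(2\kappa_k)}\le\tau. \tag{4}
$$

*Working in one mode.* When $k$ is fixed, we abbreviate $b=b_k$, $r=r_k$ and $\mathbf d_j=\mathbf d^0_{k,j}$. After reordering tensor factors, $\mathbf a_\omega=\mathbf d_{\omega_k}\otimes\mathbf h_\omega$, where $\mathbf h_\omega\in\mathcal H=\mathbb R^{Nm/m_k}$. For $I\subseteq[p_k]$ and a subspace $A\subseteq\mathbb R^{m_k}$, define

$$
U_I=\operatorname{span}\{\mathbf d_j:j\in I\},\qquad S_I=\{\omega\in S:\omega_k\in I\},\qquad f(A)=\dim\big(V\cap(A\otimes\mathcal H)\big).
$$

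Let $\mathbf P_I$ be the orthogonal projection onto $U_I^\perp$. For a matrix $\mathbf G\in\mathbb R^{m_k\times p_k}$ with columns $\mathbf g_j$ and a set $T\subseteq\Omega$, let $\nu_{\mathbf G}(T)$ be the nullity of $(\mathbf g_{\omega_k}\otimes\mathbf h_\omega)_{\omega\in T}$. For $F\subseteq[p_k]$, let

$$
\Phi(\mathbf G,F)=\mathbb E\big[\mathbf 1_{\mathcal E_k}\cdot\operatorname{nullity}\,(\mathbf g_j)_{j\in J_k\cap F}\big].
$$

**Proposition 1.** *With probability at least $1-\sqrt\tau$, the support $S$ has the following properties.*

- **(G1)** *For every $\omega\in\Omega$, the atom $\mathbf a_\omega$ is outside the span of the atoms indexed by $S\setminus\{\omega\}$.*
- **(G2)** *In every mode, $|S_{\{j\}}|\ge(1-\eta)b$ for all $j$.*
- **(G3)** *In every mode, for all $I,F\subseteq[p_k]$, all integers $0\le t\le m_k$, and all $\mathbf G$ with $\operatorname{rank}(\mathbf G-\mathbf P_I\mathbf D_k^0)\le t$,*
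$$
\nu_{\mathbf G}(S_F)\le\frac{(1+\eta)b}{\theta_k}\,\Phi(\mathbf G,F)+\Lambda(t+1).
$$

Property (G3) reduces questions about the whole tensor to questions about one coordinate dictionary. It rests on two lemmas.

**Lemma 1 (Comparison with separable supports).** *Let $\nu$ be the nullity function of any family of vectors indexed by a finite product $\prod_l\Omega_l$. Let the sets $J_l\subseteq\Omega_l$ be independent and $\theta_l$-random, and let $S'$ be a $(\prod_l\theta_l)$-random subset of the product. Then $\mathbb E\,\nu(S')\le\mathbb E\,\nu(\prod_lJ_l)$.*

**Lemma 2 (A uniform bound on nullities).** *Consider at most $Q$ vectors $\mathbf u_\omega(\mathbf z)$ whose entries are real polynomials of degree at most two in $\mathbf z\in\mathbb R^q$. Let $\nu_{\mathbf z}$ be their nullity function. Let $S$ and $S'$ be random index sets with densities $\theta$ and $(1+\eta)\theta\le1$, where $0<\eta\le1$. For any $\xi>0$, with probability at least $1-e^{-\xi}$,*

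$$
\nu_{\mathbf z}(S)\le\mathbb E\,\nu_{\mathbf z}(S')+\frac4\eta\,(1+5q\log Q+\xi)\qquad\text{for all }\mathbf z\in\mathbb R^q .
$$

From now on, $S$ is a fixed set satisfying (G1)–(G3). By (G1), its atoms are linearly independent and $V$ contains no other atom of $\mathbf D^0$.

**Proposition 2.** *Let $\mathbf D_k\in\mathcal D_k$, $k\in[K]$, and let $V'$ be spanned by at most $|S|$ atoms of $\bigotimes_k\mathbf D_k$. Suppose that $\rho=|S|-\dim(V\cap V')\le K\bar p^{\,2}$. Then for each $k$ there is a subspace $E_k\subseteq\mathbb R^{m_k}$ with*

$$
\dim E_k\le\Gamma\rho/b_k
$$

*such that every column of $\mathbf D_k$ lies in $E_k+\mathbb R\mathbf d^0_{k,j}$ for some $j$. If $\rho=0$, then $\mathbf D_k$ is a signed column permutation of $\mathbf D_k^0$.*

The proof of Proposition 2 uses the next two lemmas. Call a subspace $A\subseteq\mathbb R^{m_k}$ *spread* if $\dim(A\cap U_I)\le|I|/2$ for all $I\subseteq[p_k]$.

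**Lemma 3.** *Let $\lambda\ge1$, and let the subspace $\mathcal C\subseteq\mathbb R^T$ satisfy $\dim(\mathcal C\cap\mathbb R^I)\le|I|/\lambda$ for all $I\subseteq T$. If $T_u$ is a $u$-random subset of $T$, then $\mathbb E\dim(\mathcal C\cap\mathbb R^{T_u})\le u^\lambda\dim\mathcal C$.*

**Lemma 4.** *Let $A\subseteq\mathbb R^{m_k}$ be a subspace of dimension $t$.*

1. *If $|I|\le r$, then $f(U_I+A)\le|S_I|+4Rbt+\Lambda$.*
2. *If $A$ is spread and $(L+2)(t+1)\le r$, then $f(A)\le(1-6\eta)bt$.*
3. *Under the hypotheses of part 2, there is a set $T\subseteq[p_k]$ with $|T|\le Lt$ and the following property. For every $\mathbf v\notin\bigcup_j(A+U_T+\mathbb R\mathbf d_j)$, the subspace $A+\mathbb R\mathbf v$ is spread and has dimension $t+1$.*

Finally, let $\mathbb F$ be the field generated by the entries of $\mathbf D^0_{1:K}$. It is countable, so the entries of almost every $\mathbf x^0$ are algebraically independent over $\mathbb F$. We fix such an $\mathbf x^0$.

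**Lemma 5.** *Suppose that $\mathbf x^0$ lies in a subspace of $\mathbb R^S$ of codimension $\rho$ that is defined over $\mathbb F(z_1,\dots,z_q)$, for some real numbers $z_i$. Then $\rho\le q$.*

*Proof of Theorem 1.* The event of Proposition 1 has the stated probability. Take a solution of (2), with span $V'$ and defect $\rho$. The subspace

$$
\mathcal X=\Big\{\mathbf x\in\mathbb R^S:\sum_{\omega\in S}x_\omega\mathbf a_\omega\in V'\Big\}
$$

contains $\mathbf x^0$ and has codimension $\rho$. It is defined over the field generated by $\mathbb F$ and the entries of $\mathbf D_{1:K}$. Lemma 5 gives $\rho\le K\bar p^{\,2}$, so Proposition 2 applies.

Rescaling the columns of $\mathbf D_k$ by nonzero numbers changes neither $V'$ nor $\mathcal X$. After rescaling, each column is either a vector of $E_k$ or the sum of such a vector and a column of $\mathbf D_k^0$. A basis of $E_k$, together with the coordinates of these $p_k$ vectors in that basis, consists of $(m_k+p_k)\dim E_k$ real numbers. A second application of Lemma 5, followed by (3), gives

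$$
\rho\le\sum_k(m_k+p_k)\dim E_k\le\frac{2K\Gamma\bar p^{\,2}}{Ns}\,\rho\le\frac\rho2. \tag{5}
$$

Thus $\rho=0$ and $V'=V$. By Proposition 2, we may pass to an equivalent representation with $\mathbf D_k=\mathbf D_k^0$ for all $k$. Property (G1) then shows that $\mathbf X$ is supported in $S$ and equals $\mathbf X^0$. ∎

## IV. Stable Identifiability Results

We now allow noise and consider the least-squares program

$$
\min\ \Big\|\mathbf Y-\Big(\bigotimes_k\mathbf D_k\Big)\mathbf X\Big\|_F\quad\text{subject to}\quad \mathbf D_k\in\mathcal D_k,\ \ \|\mathbf X\|_0\le\|\mathbf X^0\|_0,\ \ \|\mathbf X\|_F\le M_x. \tag{6}
$$

The recovery error is

$$
\operatorname{err}(\mathbf D_{1:K})=\sum_k\min_{\boldsymbol\Pi_k}\|\mathbf D_k-\mathbf D_k^0\boldsymbol\Pi_k\|_F,
$$

where $\boldsymbol\Pi_k$ ranges over signed permutation matrices.

**Theorem 2.** *Assume (1). With the probability stated in Theorem 1, the following holds for almost every $\mathbf x^0$. For each finite $M_x\ge\|\mathbf X^0\|_F$ there is a finite $\gamma=\gamma(\mathbf D^0_{1:K},\mathbf X^0,M_x)$ such that, for every $\mathbf W$, every global minimizer of (6) satisfies*

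$$
\operatorname{err}(\widehat{\mathbf D}_{1:K})\le\gamma\|\mathbf W\|_F. \tag{7}
$$

*The same conclusion holds in the setting of Corollary 1, with the probability stated there.*

### A. Discussion

The number of samples is nearly optimal. For any dictionaries, the validity of (7) with $M_x>\|\mathbf X^0\|_F$ requires

$$
Nm\ge\sum_kp_k(m_k-1). \tag{8}
$$

Indeed, the right side is the dimension of $\prod_k\mathcal D_k$. If (8) fails, some nonzero tangent direction leaves the data unchanged to first order. A step of length $h$ in that direction has error of order $h$ and changes the data by $O(h^2)$. Taking this change as $\mathbf W$ contradicts (7).

Now fix $K$, $R$ and $\varepsilon$, take full-spark dictionaries, and let $s\le(1-\varepsilon)m$ be proportional to $m$. Subject to the last condition in (1), the sample complexity of stable identification lies between

$$
\Omega\Big(1+\frac1m\sum_km_kp_k\Big)\qquad\text{and}\qquad O\Big(1+\frac{\log p}{m}\sum_km_kp_k\Big).
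$$

For equal mode sizes $n$, this means $O(\log n)$ matrices, or one tensor of order at least three.

Table I compares the available guarantees.

**Table I.** Identifiability guarantees for KS dictionaries. Factors depending on $K$, $R$, $\varepsilon$ and the coefficient and noise distributions are omitted.

| | Conclusion | Supports | Number of samples |
|---|---|---|---|
| [1] | Local minimum within $\varepsilon_k$ | Separable | $\max_km_kp_k^3\varepsilon_k^{-2}$ |
| [2] | Local minimum within $\delta$ | Random or separable | $p^2\delta^{-2}\sum_km_kp_k$ |
| [6], after vectorizing | Global and stable | Prescribed and repeated | More than $(s-1)\binom ps$ |
| Theorems 1 and 2 | Global and stable | Random | $1+\bar p^{\,2}(\log p)/s$ |

The first two rows concern an $\ell_1$-regularized objective at an explicit noise level. Our results concern sparsest representations, and we do not bound $\gamma$. Such a bound would need a quantitative conditioning hypothesis, since Kruskal rank permits nearly parallel columns. In particular, Theorem 2 does not conflict with the lower bounds of [3].

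### B. Proof Outline

By Theorem 1 and compactness, it suffices to show that the parametrization has an injective derivative at the truth. For matrices $\boldsymbol\Delta_k\in\mathbb R^{m_k\times p_k}$ with columns $\boldsymbol\delta_{k,j}$, and for $\mathbf x\in\mathbb R^S$, define

$$
\mathcal T_\Delta\mathbf x=\sum_k\big(\mathbf D_1^0\otimes\cdots\otimes\boldsymbol\Delta_k\otimes\cdots\otimes\mathbf D_K^0\otimes\mathbf I_N\big)\mathbf x,
$$

where $\boldsymbol\Delta_k$ replaces $\mathbf D_k^0$ in the $k$th term. Let $\mathcal X_\Delta=\{\mathbf x\in\mathbb R^S:\mathcal T_\Delta\mathbf x\in V\}$. The next lemma is a first-order version of Proposition 2.

**Lemma 6.** *Suppose that $\mathcal X_\Delta$ has codimension $\rho\le K\bar p^{\,2}$. Then for each $k$ there is a subspace $E_k$ with $\dim E_k\le\Gamma\rho/b_k$ such that $\boldsymbol\delta_{k,j}\in E_k+\mathbb R\mathbf d^0_{k,j}$ for all $j$.*

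*Proof of Theorem 2.* Keep $S$ and $\mathbf x^0$ as in Section III. Let $\Psi$ be the smooth map on $\prod_k\mathcal D_k\times\mathbb R^S$ that sends a representation to its noiseless data. Suppose that the tangent vector $(\boldsymbol\Delta_{1:K},\dot{\mathbf x})$ is in the kernel of its derivative at the truth. Then $\mathbf x^0\in\mathcal X_\Delta$. By Lemma 5, the codimension $\rho$ of $\mathcal X_\Delta$ is at most $K\bar p^{\,2}$, so Lemma 6 applies.

Subtracting a multiple of $\mathbf d^0_{k,j}$ from $\boldsymbol\delta_{k,j}$ changes $\mathcal T_\Delta\mathbf x$ by an element of $V$, and so preserves $\mathcal X_\Delta$. Hence $\mathcal X_\Delta$ can be defined using matrices whose columns lie in the spaces $E_k$. The count (5) applies again and gives $\rho=0$.

It follows that $E_k=\{0\}$ and that each $\boldsymbol\delta_{k,j}$ is parallel to $\mathbf d^0_{k,j}$. Tangency to the unit sphere forces $\boldsymbol\delta_{k,j}=0$, and (G1) then gives $\dot{\mathbf x}=0$. The derivative is therefore injective. Near the truth, the change in $\Psi$ is at least a positive constant times the distance to the truth.

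We claim that, on the compact feasible set of (6), $\operatorname{err}(\mathbf D_{1:K})$ is at most a constant times $\|(\bigotimes_k\mathbf D_k)\mathbf X-\mathbf D^0\mathbf X^0\|_F$. Otherwise there is a convergent feasible sequence along which the ratio of this residual to the error tends to zero. The error is bounded, so the limit solves (2). By Theorem 1, we may apply a fixed equivalence so that the limit is the truth. The supports along the sequence then eventually contain $S$, and so equal $S$. This contradicts the local bound for $\Psi$.

Finally, the truth is feasible. A global minimizer of (6) therefore reproduces $\mathbf D^0\mathbf X^0$ to within $2\|\mathbf W\|_F$, which proves (7). Conditioning on $|S|=s$ gives the last assertion. ∎

## V. Conclusion

Under random sparsity, overcomplete coordinate dictionaries are globally and stably identifiable up to sparsity $(1-\varepsilon)\prod_k\kappa_k$. For full-spark dictionaries of bounded redundancy and linear sparsity, the required number of samples matches the parameter count up to a logarithm. For large balanced tensors of order at least three, that number is one.

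The results are information-theoretic, and we give no efficient algorithm for (6). Three further questions remain open here: bounding $\gamma$ for well-conditioned dictionaries, removing the logarithm when $K=2$, and treating $Ns\ll\bar p^{\,2}$.

## Appendix A

*Proof of Lemma 1.* Let $H$ and $T=\{\omega_1,\dots,\omega_h\}$ be disjoint index sets, and let $T_u$ be a $u$-random subset of $T$. Add the elements of $T_u$ to $H$ in order. The element $\omega_i$ can raise the nullity only if it is selected and its vector lies in the span of those indexed by $H\cup\{\omega_1,\dots,\omega_{i-1}\}$. Exactly $\nu(H\cup T)-\nu(H)$ indices $i$ satisfy the latter condition. Thus

$$
\mathbb E\,\nu(H\cup T_u)\le(1-u)\,\nu(H)+u\,\nu(H\cup T). \tag{9}
$$

An index $\omega$ belongs to $\prod_lJ_l$ exactly when all the bits $\mathbf 1\{\omega_l\in J_l\}$ equal one. The bit for a pair $(l,j)$ is shared by all $\omega$ whose $l$th coordinate is $j$. Replace it by independent copies, one for each such $\omega$. Conditionally on all other bits, (9) shows that the expected nullity does not increase. After this has been done for every pair $(l,j)$, the set has the distribution of $S'$. ∎

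*Proof of Lemma 2.*

**Step 1: Guessing zeros.** We construct a randomized procedure that receives at most $\ell$ polynomials of degree at most $d$, one at a time. After receiving each one, it guesses whether that polynomial vanishes at an unknown point $\mathbf z$. It receives no feedback.

The procedure maintains an irreducible variety $\mathcal Z$, initially $\mathbb C^q$. On receiving $\varphi$, it acts as follows.

- If $\varphi$ vanishes identically on $\mathcal Z$, it guesses "zero" and keeps $\mathcal Z$.
- Otherwise, for each irreducible component $\mathcal Z'$ of $\mathcal Z\cap\{\varphi=0\}$, with probability $\deg\mathcal Z'/((\ell+1)d\deg\mathcal Z)$ it guesses "zero" and moves to $\mathcal Z'$. With the remaining probability it guesses "nonzero" and keeps $\mathcal Z$.

By Bézout's inequality, this remaining probability is at least $\ell/(\ell+1)$.

Fix $\mathbf z$ and the sequence of polynomials. Consider a run that always guesses correctly and moves only to components containing $\mathbf z$. It makes at most $q$ moves, since each move lowers the dimension. The degree ratios telescope to a number that is at least one. Hence all guesses are correct with probability at least $e^{-1}((\ell+1)d)^{-q}$. For $\ell=2Q^2$ and $d=4Q$, this is at least

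$$
\beta=e^{-1}Q^{-5q}.
$$

**Step 2: Interpolating between two supports.** Take $S$ and $S'$ independent, with indicator variables $\sigma_\omega$ and $\sigma'_\omega$. Order the indices and put

$$
H_\omega=\{\omega'\in S:\omega'<\omega\}\cup\{\omega'\in S':\omega'>\omega\}.
$$

Let $\chi_\omega(\mathbf z)\in\{0,1\}$ indicate that $\mathbf u_\omega(\mathbf z)$ lies in the span of the vectors indexed by $H_\omega$. Changing $S'$ into $S$ one index at a time gives

$$
\nu_{\mathbf z}(S)-\nu_{\mathbf z}(S')=\sum_\omega\chi_\omega(\mathbf z)(\sigma_\omega-\sigma'_\omega).
$$

Define

$$
Z(\mathbf z)=\prod_\omega\Big[\frac{(1+\eta)^{\sigma_\omega}}{1+\eta\theta}\Big]^{\chi_\omega(\mathbf z)},\qquad Z'(\mathbf z)=\prod_\omega\Big[\frac{(1+\eta)^{-\sigma'_\omega}}{1-\eta\theta}\Big]^{\chi_\omega(\mathbf z)} .
$$

Each bracket has mean one. Since $(1+\eta\theta)(1-\eta\theta)\le1$,

$$
Z(\mathbf z)Z'(\mathbf z)\ge(1+\eta)^{\nu_{\mathbf z}(S)-\nu_{\mathbf z}(S')}. \tag{10}
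$$

**Step 3: Uniformity in $\mathbf z$.** A real matrix has rank below $i$ exactly when the sum of the squares of its $i\times i$ minors vanishes. The bit $\chi_\omega(\mathbf z)$ compares two ranks. It is therefore determined by the vanishing of at most $2Q$ polynomials of degree at most $4Q$, which depend only on $\omega$ and $H_\omega$.

Feed these polynomials to the procedure of Step 1 in increasing order of $\omega$, using independent internal randomness. Let $\widehat\chi_\omega$ be the bit computed from its guesses. Define $\widehat Z$ like $Z$, with $\widehat\chi_\omega$ in place of $\chi_\omega(\mathbf z)$.

Given $S'$ and the internal randomness, $\widehat\chi_\omega$ depends only on the $\sigma_{\omega'}$ with $\omega'<\omega$. Hence $\mathbb E\widehat Z=1$. On the other hand, Step 1 gives $\mathbb E[\widehat Z\mid S,S']\ge\beta Z(\mathbf z)$ for every $\mathbf z$. Therefore

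$$
\mathbb E\sup_{\mathbf z}Z(\mathbf z)\le1/\beta .
$$

Next, feed the polynomials in decreasing order of $\omega$ and condition on $S$. The guessed bit at $\omega$ then depends only on the $\sigma'_{\omega'}$ with $\omega'>\omega$. The same argument gives $\mathbb E\sup_{\mathbf z}Z'(\mathbf z)\le1/\beta$.

Jensen's inequality over $S'$, followed by (10) and the Cauchy–Schwarz inequality, now yields

$$
\mathbb E\sup_{\mathbf z}\,(1+\eta)^{(\nu_{\mathbf z}(S)-\mathbb E\nu_{\mathbf z}(S'))/2}\le1/\beta .
$$

The lemma follows from Markov's inequality and $\log(1+\eta)\ge\eta/2$. ∎

*Proof of Proposition 1.*

**(G1).** Let $S^*\subseteq\Omega$ have density $\theta^*=\theta_1\cdots\theta_K$. Then $\theta^*\ge\theta$ and $\theta^*\ge1/(2Q)$. On $\bigcap_k\mathcal E_k$, the atoms indexed by $J_1\times\cdots\times J_K\times[N]$ are linearly independent. By Lemma 1 and (4), the atoms indexed by $S^*$ are dependent with probability at most $KQ\tau$.

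Let $\pi_\omega$ be the probability that $\mathbf a_\omega$ is spanned by the atoms indexed by $S^*\setminus\{\omega\}$. This event is independent of $\{\omega\in S^*\}$, and the two events together imply dependence. Thus $\theta^*\pi_\omega\le KQ\tau$. By monotonicity in the density and a union bound, (G1) fails with probability at most $2KQ^3\tau$.

**(G2).** By Chernoff's bound and (3), each of the at most $K\bar p$ inequalities fails with probability at most $e^{-\eta^2b/2}\le\tau$.

**(G3).** Fix $k,I,F,t$. The matrices in question are $\mathbf G=\mathbf P_I\mathbf D_k^0+\mathbf B_1\mathbf B_2^\top$, where $\mathbf B_1$ and $\mathbf B_2$ have $t$ columns. This is a quadratic family with $q\le2t\bar p$ parameters.

Let $S'\subseteq\Omega$ have density $(1+\eta)\theta=\prod_{l\le K+1}\theta_l$. Rank is multiplicative under Kronecker products. So, on $\bigcap_l\mathcal E_l$, the value of $\nu_{\mathbf G}$ on $\{\omega\in\prod_lJ_l:\omega_k\in F\}$ is

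$$
\operatorname{nullity}\,(\mathbf g_j)_{j\in J_k\cap F}\cdot\prod_{l\ne k}|J_l| .
$$

The last product is independent of $(J_k,J_k^+)$ and has mean $(1+\eta)b/\theta_k$. Lemma 1 and (4) give

$$
\mathbb E\,\nu_{\mathbf G}(S'_F)\le\frac{(1+\eta)b}{\theta_k}\Phi(\mathbf G,F)+KQ\tau,
$$

and $KQ\tau\le1$.

Apply Lemma 2 with $\xi=\log(K4^{\bar p}(\bar p+1)/\tau)\le5\bar p\log Q$. The additive terms total at most

$$
1+\frac4\eta(6+10t)\,\bar p\log Q\le\Lambda(t+1).
$$

A union bound over $k,I,F,t$ shows that (G3) fails with probability at most $\tau$.

The three failure probabilities sum to at most $Q^6\tau\le\sqrt\tau$. ∎

## Appendix B

We record a consequence of (G3). Since $\alpha/2=8\eta$ and $2\Lambda\le\eta b$, every $\mathbf G$ covered by (G3) with $t\ge1$ satisfies

$$
\Phi(\mathbf G,[p_k])\le\Big(1-\frac\alpha2\Big)\theta_kt\quad\Longrightarrow\quad\nu_{\mathbf G}(S)\le(1-7\eta)bt+2\Lambda t\le(1-6\eta)bt. \tag{11}
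$$

*Proof of Lemma 3.* Let $\phi(u)=\mathbb E\dim(\mathcal C\cap\mathbb R^{T_u})$. Let $I_u$ be the union of the supports of the vectors in $\mathcal C\cap\mathbb R^{T_u}$. Removing $j\in T_u$ lowers the dimension by one if $j\in I_u$, and leaves it unchanged otherwise. Differentiating in each inclusion probability therefore gives $u\phi'(u)=\mathbb E|I_u|$.

The hypothesis, applied to $I_u$, gives $\mathbb E|I_u|\ge\lambda\phi(u)$. Thus $\phi(u)/u^\lambda$ is nondecreasing on $(0,1]$, and so is at most $\phi(1)=\dim\mathcal C$. ∎

*Proof of Lemma 4.*

**Part 1.** Let $\mathbf G$ be the orthogonal projection of $\mathbf D_k^0$ onto $(U_I+A)^\perp$, and let $F=[p_k]\setminus I$. Then $\operatorname{rank}(\mathbf G-\mathbf P_I\mathbf D^0_k)\le t$. The atoms indexed by $S$ are independent and the columns of $\mathbf G$ indexed by $I$ vanish, so

$$
f(U_I+A)=\nu_{\mathbf G}(S)=|S_I|+\nu_{\mathbf G}(S_F).
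$$

On $\mathcal E_k$ we have $|J_k\cup I|\le\kappa_k$. The vectors $\mathbf P_I\mathbf d_j$, $j\in J_k\cap F$, are then independent, which gives $\Phi(\mathbf G,F)\le t$. Now apply (G3), using $(1+\eta)/\theta_k\le3R$ and $\Lambda\le b$.

**The set $T$.** Write $a(I)=\dim(A\cap U_I)$, and let $T$ maximize $a(I)-|I|/L$ over $I\subseteq[p_k]$. Comparison with the empty set gives $|T|\le Lt\le r$. Maximality also gives, for all $I$,

$$
a(I\cup T)-a(T)\le|I\setminus T|/L. \tag{12}
$$

If $|I\cup T|\le\kappa_k$, then $U_I\cap U_T=U_{I\cap T}$. The natural map from $A\cap U_I$ to $(A\cap U_{I\cup T})/(A\cap U_T)$ then has kernel $A\cap U_{I\cap T}$, so

$$
a(I)\le a(I\cap T)+\big[a(I\cup T)-a(T)\big]. \tag{13}
$$

**Part 2.** The case $t=0$ is trivial. Otherwise, let $\mathbf G$ be the projection of $\mathbf D_k^0$ onto $A^\perp$. Then $\operatorname{rank}(\mathbf G-\mathbf D_k^0)\le t$ and $f(A)=\nu_{\mathbf G}(S)$. On $\mathcal E_k$, the nullity of $(\mathbf g_j)_{j\in J_k}$ is $a(J_k)$, and (13) applies with $I=J_k$. We bound the two terms of (13) in turn.

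For the first term, use $\mathcal C_1=\{\mathbf x\in\mathbb R^T:\mathbf D_k^0\mathbf x\in A\}$. Since $A$ is spread, Lemma 3 applies with $\lambda=2$ and gives $\mathbb E\,a(J_k\cap T)\le\theta_k^2t$.

For the second term, condition on a set $J_k^+$ satisfying $\mathcal E_k$, and use

$$
\mathcal C_2=\{\mathbf x\in\mathbb R^{J_k^+\setminus T}:\mathbf D_k^0\mathbf x\in A+U_T\}.
$$

The columns indexed by $J_k^+\cup T$ are independent. Hence $\dim(\mathcal C_2\cap\mathbb R^I)=a(I\cup T)-a(T)$ for $I\subseteq J_k^+\setminus T$, and in particular $\dim\mathcal C_2\le t$. By (12), Lemma 3 applies with $\lambda=L$. The conditional mean of the second term is therefore at most

$$
(1-\alpha/2)^Lt\le\frac{\alpha t}{4R}\le\frac{\alpha\theta_kt}{2}.
$$

Since $\theta_k\le1-\alpha$, the two bounds give $\Phi(\mathbf G,[p_k])\le(1-\alpha/2)\theta_kt$. Now apply (11).

**Part 3.** Since $\mathbf v\notin A$, the space $A'=A+\mathbb R\mathbf v$ has dimension $t+1$. The inequality $\dim(A'\cap U_I)\le|I|/2$ needs proof only when $|I|<2(t+1)$ and $A'\cap U_I\ne A\cap U_I$.

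In that case $\mathbf v\in A+U_I$, and the hypothesis on $\mathbf v$ forces $u=|I\setminus T|\ge2$. Also $|I\cup T|\le(L+2)(t+1)\le\kappa_k$. By (12) and (13),

$$
\dim(A'\cap U_I)\le1+\frac{|I\cap T|}2+\Big\lfloor\frac uL\Big\rfloor\le\frac{|I|}2 .
$$

The last step uses $1+\lfloor u/L\rfloor\le u/2$, which holds for $u\ge2$ and $L\ge4$. ∎

*Proof of Proposition 2.* Fix $k$, and let $\mathbf v_1,\dots,\mathbf v_{p_k}$ be the columns of $\mathbf D_k$. Choose a basis of $V'$ from the atoms that span it. Let $w_i$ be the number of basis atoms whose mode-$k$ index is $i$. We have $|S|-\rho\le\dim V'\le|S|$, and $V\cap V'$ has codimension at most $\rho$ in $V'$. Therefore, for every subspace $A$,

$$
\sum_iw_i\ge|S|-\rho,\qquad\sum_{i:\,\mathbf v_i\in A}w_i\le\dim\big(V'\cap(A\otimes\mathcal H)\big)\le f(A)+\rho. \tag{14}
$$

Call $i$ *heavy* if $w_i\ge(1-2\eta)b$, and *light* otherwise.

**Step 1: Heavy columns are multiples of true columns modulo a small subspace.** Put $t_0=\rho/(4\eta b)$. By (3), $(L+2)(t_0+2)\le r$. Among the spread subspaces of dimension at most $t_0+1$ that are spanned by heavy columns, choose $A$ with the largest dimension $t$. The zero subspace is allowed. By (14) and part 2 of Lemma 4,

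$$
(1-2\eta)bt\le(1-6\eta)bt+\rho,
$$

so $t\le t_0$. Consequently, no heavy column extends $A$ to a larger spread subspace.

Let $T$ be given by part 3 of Lemma 4, and put $E=A+U_T$. Every heavy $i$ then has an index $j(i)$ with $\mathbf v_i\in E+\mathbb R\mathbf d_{j(i)}$. Moreover,

$$
\dim E\le(L+1)t_0\le\frac{L\rho}{2\eta b}.
$$

**Step 2: There are few light columns.** Let $I=\{j(i):i\text{ heavy}\}$ and $u=p_k-|I|$. There are at least $|I|$ heavy indices, so there are at most $u$ light ones.

Partition $I$ into at most $\lceil p_k/\lfloor r\rfloor\rceil\le M$ groups of size at most $r$. For each group $I'$, apply (14) and part 1 of Lemma 4 to $U_{I'}+E$. Summing over the groups gives

$$
\sum_{i\text{ heavy}}w_i\le|S_I|+M\,(4Rb\dim E+\Lambda+\rho).
$$

By (G2), $|S_I|\le|S|-(1-\eta)bu$. The light indices have total weight at most $(1-2\eta)bu$. Combining these bounds with the first inequality in (14), and then using (3), we obtain

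$$
\eta bu\le\rho+M\Big(\frac{2RL\rho}{\eta}+\Lambda+\rho\Big)\le\frac{3MRL\rho}{\eta}+\frac{\eta b}2 .
$$

If $u\ge1$, the last term is at most $\eta bu/2$. Hence $u\le6MRL\rho/(\eta^2b)$, and this also holds if $u=0$.

Let $E_k$ be the span of $E$ and the light columns. Then $\dim E_k\le\dim E+u\le\Gamma\rho/b$, as required.

If $\rho=0$, then $E=\{0\}$ and $u=0$. Every index is then heavy, the map $i\mapsto j(i)$ is a bijection, and $\mathbf v_i=\pm\mathbf d_{j(i)}$. ∎

*Proof of Lemma 5.* The subspace has a basis of $|S|-\rho$ vectors with entries in $\mathbb F(z_1,\dots,z_q)$. Expand $\mathbf x^0$ in this basis. Its $|S|$ algebraically independent entries then lie in a field generated over $\mathbb F$ by $q+|S|-\rho$ numbers. Comparing transcendence degrees gives $|S|\le q+|S|-\rho$. ∎

## Appendix C

*Proof of Lemma 6.* Fix $k$, write $\boldsymbol\delta_j=\boldsymbol\delta_{k,j}$, and put $t_0=\rho/(4\eta b)$. Choose a set $I$ of largest size $t\le t_0+1$ for which the $2t$ vectors $\mathbf d_i,\boldsymbol\delta_i$, $i\in I$, are linearly independent. By (3), $t\le r$. We first show that $t\le t_0$, and may assume $t\ge1$.

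Define $\mathbf g_j=\mathbf P_I\boldsymbol\delta_j$ for $j\in I$, and $\mathbf g_j=\mathbf P_I\mathbf d_j$ for $j\notin I$. Then $\operatorname{rank}(\mathbf G-\mathbf P_I\mathbf D_k^0)\le t$, and the columns of $\mathbf G$ indexed by $I$ are independent.

**Upper bound on $\nu_{\mathbf G}(S)$.** Condition on a set $J_k^+$ satisfying $\mathcal E_k$ and on $J_k\cap I$. Since $|J_k^+\cup I|\le\kappa_k$, the columns of $\mathbf G$ indexed by $J_k^+\setminus I$ are independent. Thus

$$
\mathcal C=\big\{\mathbf x\in\mathbb R^{J_k^+\setminus I}:\mathbf G\mathbf x\in\operatorname{span}\{\mathbf g_i:i\in J_k\cap I\}\big\}
$$

has dimension at most $|J_k\cap I|$. The nullity of $(\mathbf g_j)_{j\in J_k}$ equals $\dim(\mathcal C\cap\mathbb R^{J_k\setminus I})$. Lemma 3 with $\lambda=1$ bounds its conditional mean by $(1-\alpha/2)|J_k\cap I|$. Hence $\Phi(\mathbf G,[p_k])\le(1-\alpha/2)\theta_kt$, and (11) gives

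$$
\nu_{\mathbf G}(S)\le(1-6\eta)bt .
$$

**Lower bound on $\nu_{\mathbf G}(S)$.** Let $\mathbf x\in\mathcal X_\Delta$ be supported on $S_I$, and write $\mathcal T_\Delta\mathbf x=\sum_{\omega\in S}x'_\omega\mathbf a_\omega$. Apply $\mathbf P_I$ in mode $k$. The terms involving $\boldsymbol\Delta_l$ with $l\ne k$ vanish, since their mode-$k$ factors lie in $U_I$. The atoms indexed by $S_I$ vanish for the same reason. What remains is

$$
\sum_{\omega\in S_I}x_\omega\,\mathbf g_{\omega_k}\otimes\mathbf h_\omega=\sum_{\omega\in S\setminus S_I}x'_\omega\,\mathbf g_{\omega_k}\otimes\mathbf h_\omega .
$$

Every such $\mathbf x$ is therefore the restriction to $S_I$ of a linear dependency. By (G2),

$$
\nu_{\mathbf G}(S)\ge\dim(\mathcal X_\Delta\cap\mathbb R^{S_I})\ge|S_I|-\rho\ge(1-\eta)bt-\rho .
$$

**Construction of $E_k$.** The two bounds give $5\eta bt\le\rho$, so $t\le t_0$. It follows that no index can be added to $I$ while preserving independence.

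Let $E=\operatorname{span}\{\mathbf d_i,\boldsymbol\delta_i:i\in I\}$. For every $j$, either $\boldsymbol\delta_j\in E+\mathbb R\mathbf d_j$ or $\mathbf d_j\in E$. Since $\dim E=2t<\kappa_k$, the second alternative holds for at most $2t$ indices. Let $E_k$ be spanned by $E$ and the vectors $\boldsymbol\delta_j$ for those indices. Then $\dim E_k\le4t_0\le\Gamma\rho/b$. ∎
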